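\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\As}[1]{\textup{(A$_{\mathrm{#1}}$)}}
\newcommand{\SCR}{\textup{\texttt{SC-R}}}
\newcommand{\SCD}{\textup{\texttt{SC-D}}}

\begin{document}

\title{The optimal superlinear rate for almost all\\ monotone equations and min--max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many residual evaluations are needed to solve almost every Lipschitz continuous monotone equation in $\R^n$. The subspace methods of Kimiaei, Shabani, and Breu\ss{} reach a residual $\eps$ with $O(\eps^{-2})$ evaluations, and with $O(\log\eps^{-1})$ evaluations if the Jacobian is continuous and nonsingular at the solution. We give a randomized Jacobian-free method that needs neither of these two conditions to break the logarithmic barrier. For every Lipschitz continuous monotone operator $E$ and almost every $b$ in its range, it almost surely solves $E(x)=b$ with at most
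\[
(2+o(1))\,\frac{\log\eps^{-1}}{\log\log\eps^{-1}}
\]
evaluations. Thus the residual after $N$ evaluations is at most $N^{-(1/2-o(1))N}$. A lower bound for all randomized methods shows that this rate is optimal in every dimension, including the constant $2$. A deterministic version attains the same order. On every solvable instance, both versions converge and have last-iterate complexity $O(\eps^{-1})$. They converge linearly under a local error bound, and superlinearly if in addition the operator is continuously differentiable, even at nonisolated solutions.
\end{abstract}

\noindent{\em 2020 AMS Subject Classification: 47H05, 65H10, 65Y20, 90C47, 90C56}.

\section{Introduction}\label{s.intro}

Monotone operators give a common description of convex minimization, equilibrium problems, and zero-sum games. Much of the present interest in them comes from learning models of the form
\[
\min_{u\in\R^{n_u}}\max_{v\in\R^{n_v}}\Phi(u,v),
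\]
with a differentiable convex--concave function $\Phi$. With $x=(u,v)$ and $E=(\nabla_u\Phi,-\nabla_v\Phi)$, the saddle points are the solutions of
\begin{equation}\label{e.ME}
E(x)=0,\qquad x\in\R^n,
\end{equation}
and $E$ is monotone: $\langle E(x)-E(y),x-y\rangle\ge0$ for all $x,y$. Adding linear terms to $\Phi$ embeds \eqref{e.ME} in the family
\begin{equation}\label{e.MEb}
E(x)=b,\qquad b\in\R^n.
\end{equation}
Throughout, $E:\R^n\to\R^n$ is an arbitrary monotone operator. We write \As{lip} for the assumption that $E$ is Lipschitz continuous with a known constant $L>0$, and \As{sol} for the assumption that the solution set $X^*$ of \eqref{e.ME} is nonempty. A method is \emph{Jacobian-free} if it accesses $E$ only through its values. Its cost is the number of these residual evaluations. Four lines of earlier work are relevant.

\paragraph{(i) Projection-based subspace methods.}
Kimiaei, Shabani, and Breu\ss{} \cite{KSB} combine directions of conjugate-gradient type with the hyperplane projection of Solodov and Svaiter \cite{SS}; see \cite{YCGL} for a recent analysis of related extragradient steps. Under \As{sol} and \As{lip}, they prove convergence of the iterates $x_\ell$ and a best-iterate complexity $O(\eps^{-2})$. Their main rate theorem \cite[Theorem~4]{KSB} gives $\dist(x_\ell,X^*)=o(\ell^{-1/2})$ under a local error bound. It gives $R$-linear convergence, and hence the complexity $O(\log\eps^{-1})$, under the assumption \As{reg} that $E$ is continuously differentiable near the limit and has a nonsingular Jacobian there.

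\paragraph{(ii) Methods with better worst-case bounds.}
Anchored extragradient methods attain the optimal dimension-free complexity $O(\eps^{-1})$ \cite{LK,YR}. An error bound already suffices for linear convergence of the extragradient method \cite{Tseng}. In a fixed dimension, cutting-plane methods give a logarithmic dependence on $\eps^{-1}$ without any regularity \cite{HKS,NOR}; see \cite{AllDim} for the transition between acceleration and cutting planes in convex optimization. In the worst case the logarithm cannot be improved, even for strongly monotone equations in one variable (Remark~\ref{r.null}).

\paragraph{(iii) Superlinearly convergent methods.}
Newton-type methods converge superlinearly under an error bound when the Jacobian is available and Lipschitz continuous \cite{YF,ZT}. Explicit local rates of the form $(C/k)^{k/2}$ after $k$ iterations are known for BFGS \cite{RN} and for Broyden's methods \cite{LYZ}, under nonsingularity and Lipschitz-type conditions on the Jacobian. Closest to our setting is the globally convergent quasi-Newton method of Jiang and Mokhtari \cite{JM}. Its explicit superlinear rate requires strong monotonicity and a Lipschitz condition on the Jacobian. For nonsmooth equations one usually assumes semismoothness \cite{PQS,QS}. Without it, Newton's method may cycle on a strongly monotone Lipschitz function of one variable \cite{Kummer}.

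\paragraph{(iv) Generic and average-case results.}
Linear perturbations are a standard way of making regularity generic; see, e.g., \cite{DIL}. By Mignot's theorem \cite{Mignot}, the inverse of a maximal monotone operator is differentiable almost everywhere in the interior of its domain. Differentiability at a nonsingular solution is enough for local superlinear convergence of finite-difference Newton methods, but it supplies no rate. For scalar equations, bisection can be beaten on average when the function itself is drawn from a suitable probability measure \cite{GNP,NRW}. We are not aware of an earlier explicit superlinear rate that holds for an \emph{arbitrary} Lipschitz continuous monotone operator and almost every right-hand side, or of a corresponding lower bound.

\section{Our contribution}\label{s.contr}

We propose a safeguarded chord framework with a randomized realization \SCR{} and a deterministic realization \SCD{}. The only problem constant that they use is $L$. Let $N(\eps)$ be the number of evaluations after which the method guarantees a residual of at most $\eps$ at the current iterate and at all later ones. Our results are as follows.

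\medskip\noindent
(i) \textbf{A superlinear rate without regularity assumptions.}
This is the main result (Theorem~\ref{t.main}). Under monotonicity and \As{lip} alone, for almost every $b$ for which \eqref{e.MEb} is solvable,
\begin{equation}\label{e.main}
N(\eps)\le(q+o(1))\frac{\log\eps^{-1}}{\log\log\eps^{-1}}\quad(\eps\to0),
\qquad
q:=\begin{cases}2&\text{for \SCR{}, almost surely},\\ n+2&\text{for \SCD{}}.\end{cases}
\end{equation}
For \SCR{}, the leading term depends neither on the dimension nor on the conditioning. The resulting rate $N^{-(1/2-o(1))N}$ has the same leading exponent as the quasi-Newton bounds of \cite{LYZ,RN}, although here the Jacobian need not be continuous anywhere.

\medskip\noindent
(ii) \textbf{A matching lower bound.}
In every dimension, no deterministic or randomized Jacobian-free method satisfies \eqref{e.main} with a constant below $2$ for all operators. This remains true for strongly convex--strongly concave min--max problems with condition number $2$ (Theorem~\ref{t.lower}).

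\medskip\noindent
(iii) \textbf{Guarantees on every instance.}
Theorems~\ref{t.global} and~\ref{t.super} improve the rate in each regime considered in \cite{KSB}, with no exceptional set:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Besides \As{sol}, \As{lip} & Bound in \cite{KSB} & $N(\eps)$ for \SCR{}\\
\hline
nothing & $O(\eps^{-2})$, best iterate & $O(\eps^{-1})$\\
local error bound & distance $o(\ell^{-1/2})$ & $O(\log\eps^{-1})$\\
local error bound, $E\in C^1$ & distance $o(\ell^{-1/2})$ & $o(\log\eps^{-1})$\\
\As{reg} & $O(\log\eps^{-1})$ & $o(\log\eps^{-1})$\\
nothing, almost every $b$ & $O(\eps^{-2})$, best iterate & $\le(2+o(1))\log\eps^{-1}/\log\log\eps^{-1}$\\
\hline
\end{tabular}
\end{center}
The orders in the first two rows are known for other methods \cite{LK,Tseng,YR}. They show that the superlinear steps do not spoil the dimension-free guarantees.

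\medskip\noindent
(iv) \textbf{The mechanism.}
A classical fact of harmonic analysis says that, at almost every point, the relative errors of suitable affine approximations of a Lipschitz map at the scales $2^{-j}$ are square summable \cite{Dorronsoro,Stein}. Hence, at all but a small fraction of the first $K$ scales, these errors are not much larger than $K^{-1/2}$. At such a scale, one chord step gains about $\frac12\log_2K$ binary digits. The estimate holds in mean square rather than pointwise, so we perturb each evaluation point at random. A finite-difference matrix is reused over many scales, so its cost drops out of the leading term.

\begin{rem}
A change of method is necessary. In \cite{KSB}, the step size is at most one and the direction is no longer than the residual, so $\|x_{\ell+1}-x_\ell\|\le\|E(x_\ell)\|$. For the operator $x\mapsto x/2-b$, the distance to the solution can therefore at best be halved in an iteration, for every $b$ and every choice of subspace directions.
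\end{rem}

\section{Our safeguarded chord framework}\label{s.alg}

We describe the method for \eqref{e.ME}; for \eqref{e.MEb} it is applied to $E-b$. Norms are Euclidean or spectral, $e_1,\dots,e_n$ are the coordinate vectors, and $\lg:=\log_2$. We assume $E(x_0)\ne0$ and put
\[
\rho_j:=2^{-j}\|E(x_0)\|,\qquad h_j:=\rho_j/L,\qquad D:=\dist(x_0,X^*).
\]
Note that $h_0\le D$. Each iterate $x$ carries an integer \emph{level} $j$ such that $\|E(x)\|\le\rho_j$.

\subsection{The anchored safeguard}

To advance by one level, we use the fast extragradient method of Lee and Kim \cite{LK} with step size $\alpha:=1/(3L)$. Starting from $z_0$, it computes for $k\ge0$
\begin{equation}\label{e.FEG}
w_k=\frac{z_0+kz_k}{k+1},\qquad
y_k=w_k-\frac{k}{k+1}\,\alpha E(z_k),\qquad
z_{k+1}=w_k-\alpha E(y_k).
\end{equation}
For a monotone $\alpha^{-1}$-Lipschitz operator with a zero $x^*$, \cite[Theorem~4.1]{LK} states that $\|E(z_k)\|\le2\|z_0-x^*\|/(\alpha k)$ for $k\ge1$. Hence
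\begin{equation}\label{e.FEGrate}
\|E(z_k)\|\le 6L\dist(z_0,X^*)/k .
\end{equation}
Since we restart \eqref{e.FEG} infinitely often, we also need a Fej\'er-type estimate.

\begin{lem}\label{l.FEG}
Under \As{sol} and \As{lip}, $\|z_k-x^*\|\le\|z_0-x^*\|+\|E(z_0)\|/L$ for all $k\ge0$ and $x^*\in X^*$.
\end{lem}

\begin{proof}
Let $r:=\|E(z_0)\|$. We obtain successively $\|z_1-z_0\|=\alpha r$, $\|E(z_1)\|\le\frac43r$, $\|y_1-z_0\|\le\frac76\alpha r$, $\|E(y_1)\|\le\frac32r$, and $\|z_2-z_0\|\le2\alpha r$. This proves the claim for $k\le2$.

For $k\ge2$, put $a:=\|y_k-w_k\|$ and $c:=\|w_k-z_k\|$. Expanding squares and using $\langle E(y_k),y_k-x^*\rangle\ge0$ gives
\begin{align*}
\|z_{k+1}-x^*\|^2&\le\|w_k-x^*\|^2-a^2+\|z_{k+1}-y_k\|^2\\
&=\frac{\|z_0-x^*\|^2+k\|z_k-x^*\|^2}{k+1}-kc^2-a^2+\|z_{k+1}-y_k\|^2 .
\end{align*}
Since $z_{k+1}-y_k=\alpha(E(z_k)-E(y_k))-\alpha E(z_k)/(k+1)$,
\[
\|z_{k+1}-y_k\|\le\frac{a+c}3+\frac ak\le\frac56a+\frac13c\le\sqrt{a^2+c^2}.
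\]
Thus $\|z_{k+1}-x^*\|\le\max\{\|z_0-x^*\|,\|z_k-x^*\|\}$, and induction completes the proof.
\end{proof}

\subsection{Chord directions with controlled length}

Let $x$ have level $j$, let $B$ be an $n\times n$ matrix, and let $t\ge1$ be the number of levels that we try to gain. The \emph{chord direction} is
\begin{equation}\label{e.p}
p:=\operatorname*{argmin}\bigl\{\|p'\|:\ \|E(x)+Bp'\|\le\rho_{j+t}/16\bigr\}.
\end{equation}
It is the projection of the origin onto a closed convex set, and its computation needs no new evaluation of $E$. We call it \emph{admissible} if this set is nonempty and $\|p\|\le jh_j$.

The direction is of Levenberg--Marquardt type, as is customary under an error bound \cite{YF}. Tying the difference step to the size of the residual is Steffensen's idea (see \cite{OR}), and reusing one matrix for several steps is due to Shamanskii \cite{Sham}.

\subsection{Overview of the framework}

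In Algorithm~\ref{a.SC}, each occurrence of $\xi$ denotes a new vector. In \SCR{} these vectors are independent and uniformly distributed in the unit ball. In \SCD{} they are zero.

\begin{algorithm}[ht]
\caption{Safeguarded chord framework for monotone equations}\label{a.SC}
\smallskip
\textbf{Input.} Initial point $x_0$ and Lipschitz constant $L$.
\begin{enumerate}
\item[(S0)] Set $x:=x_0$, $j:=0$, $t:=1$.
\item[(S1)] Do the following $n$ times. Run \eqref{e.FEG} from $z_0:=x$ until $\|E(z_k)\|\le\rho_{j+1}/2$. Set $x:=z_k+\frac12h_{j+1}\xi$ and $j:=j+1$, and evaluate $E(x)$.
\item[(S2)] Form the matrix $B$ with columns $\bigl(E(x+h_je_i)-E(x)\bigr)/h_j$, $i=1,\dots,n$.
\item[(S3)] Do the following at most $t$ times. If \eqref{e.p} is not admissible, go to (S4). Otherwise evaluate $E$ at the trial point $\bar x:=x+p+\frac12h_{j+t}\xi$. If $\|E(\bar x)\|>\rho_{j+t}$, go to (S4). Otherwise accept it: set $x:=\bar x$ and $j:=j+t$.
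\item[(S4)] If $t$ trial points were accepted in (S3), set $t:=t+1$. Otherwise set $t:=\max\{1,t-1\}$. Go to (S1).
\end{enumerate}
\end{algorithm}

A pass through (S1)--(S4) is a \emph{cycle}. Its \emph{target} is the value of $t$ in (S3), and its \emph{base level} is the value of $j$ in (S2). Both are known when the cycle starts. The cycle \emph{succeeds} if $t$ trial points are accepted, and \emph{fails} otherwise.

The successive values of $x$ are the iterates $x_0,x_1,\dots$, with levels $0=j_0<j_1<\cdots$. We put $d_\ell:=\dist(x_\ell,X^*)$. By \As{lip} and the tests in (S1) and (S3),
\begin{equation}\label{e.level}
\|E(x_\ell)\|\le\rho_{j_\ell}\qquad\text{for all }\ell .
\end{equation}
For the analysis we let the algorithm run forever. Let $N_K$ be the number of evaluations up to and including the first iterate of level at least $K$. For $0<\eps<\rho_0$, we define
\[
N(\eps):=N_K\quad\text{with}\quad K=\lceil\lg(\rho_0/\eps)\rceil .
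\]

\section{Global convergence analysis}\label{s.global}

The next result holds for every outcome of the perturbations.

\begin{thm}[Global convergence]\label{t.global}
Under \As{sol} and \As{lip}, the iterates of Algorithm~\ref{a.SC} converge to some $x^*\in X^*$, and
\begin{equation}\label{e.dist}
d_\ell\le7D,\qquad \|x_\ell-x^*\|\le2d_\ell+(2j_\ell+6)h_{j_\ell}.
\end{equation}
Moreover,
\begin{equation}\label{e.cost}
N_K\le1+\sum_{\ell:\,j_\ell<K}\bigl(48\,d_\ell/h_{j_\ell}+5\bigr),
\end{equation}
and $N(\eps)\le1+682\,LD/\eps$.
\end{thm}

\begin{proof}
By \eqref{e.FEGrate}, each run of \eqref{e.FEG} terminates. Lemma~\ref{l.FEG} in (S1), and admissibility in (S3), give
\[
\|x_{\ell+1}-\hat x\|\le\|x_\ell-\hat x\|+(j_\ell+2)h_{j_\ell}\qquad(\hat x\in X^*).
\]
The levels increase strictly and $\sum_{i\ge j}(i+2)h_i=(2j+6)h_j$. Therefore
\begin{equation}\label{e.qF}
\|x_m-\hat x\|\le\|x_\ell-\hat x\|+(2j_\ell+6)h_{j_\ell}\qquad(m\ge\ell,\ \hat x\in X^*).
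\end{equation}
Taking $\ell=0$ shows that the iterates are bounded and that $d_m\le D+6h_0\le7D$. By \eqref{e.level}, a cluster point $x^*$ is a solution, and \eqref{e.qF} with $\hat x=x^*$ shows that the whole sequence converges to it. Choosing $\hat x$ nearest to $x_\ell$ and letting $m\to\infty$ in \eqref{e.qF} gives the second bound in \eqref{e.dist}.

By \eqref{e.FEGrate}, a run of \eqref{e.FEG} from $x_\ell$ has at most $24d_\ell/h_{j_\ell}+1$ iterations. So a step in (S1) costs at most $48d_\ell/h_{j_\ell}+3$ evaluations. A cycle makes $n$ evaluations in (S2) and has at most one rejected trial point. We charge these to its $n$ steps in (S1), at most two to each. An accepted trial point costs one evaluation. This proves \eqref{e.cost}. Finally, $d_\ell\le7D$ and $h_j\le D$ give
\[
N_K\le1+341D\sum_{j<K}h_j^{-1}\le1+682\,LD/\rho_{K-1},
\]
and $\rho_{K-1}>\eps$ for $K=\lceil\lg(\rho_0/\eps)\rceil$.
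\end{proof}

\section{Assumptions for the convergence rates}\label{s.ass}

We use three conditions. The first is the error bound of \cite{KSB}. In the second, $x^*$ is the limit from Theorem~\ref{t.global}.

\medskip\noindent
\As{eb} \textbf{Local error bound.} There is $\vartheta\in(0,L]$ such that $\vartheta\dist(x,X^*)\le\|E(x)\|$ whenever $\dist(x,X^*)$ is sufficiently small. We write $\kappa:=L/\vartheta\ge1$.

\medskip\noindent
\As{diff} \textbf{Differentiability relative to the solution set.} There is a matrix $J$ such that
\[
\|E(y)-J(y-\hat x)\|=o(\|y-\hat x\|)\qquad\text{as }y\to x^*,\ \hat x\to x^*,\ \hat x\in X^*.
\]

\medskip
Condition \As{diff} holds if $E$ is continuously differentiable near $x^*$, whatever the rank of the Jacobian. The zero set of a continuous monotone operator on $\R^n$ is convex \cite{BC}, so an isolated solution is unique. Consequently, both \As{eb} and \As{diff} hold if $E$ is differentiable at the single point $x^*$ with a nonsingular Jacobian. In particular, both follow from \As{reg}.

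The third condition is quantitative. By Rademacher's theorem, the Jacobian $J_E$ exists almost everywhere under \As{lip}. Fix a $C^\infty$ probability density $\varphi$ supported in the unit ball. For integers $j\ge0$ and $\Lambda\ge1$, define
\begin{align}
A_j(x)&:=\int J_E(x-2^{-j}u)\,\varphi(u)\,du,\notag\\
\gamma_j(x,\Lambda)^2&:=\|A_{j+1}(x)-A_j(x)\|^2
+\int_{\|u\|\le\Lambda}\bigl\|2^j\bigl(E(x+2^{-j}u)-E(x)\bigr)-A_j(x)u\bigr\|^2du .\label{e.gamma}
\end{align}
Thus $A_j(x)$ is the mean Jacobian at scale $2^{-j}$, and $\|A_j(x)\|\le L$. These quantities appear only in the analysis.

\medskip\noindent
\As{sq} \textbf{Square-summable model errors.} There are a subspace $V$, with orthogonal projector $P$, and a point $x^\circ\in V$ such that
\begin{enumerate}
\item[(a)] $E(x)=E(Px)$ for all $x$, and $X^*=x^\circ+V^\perp$;
\item[(b)] $E$ is differentiable at $x^\circ$, $J_E(x^\circ)$ is injective on $V$, and $A_j(x^\circ)\to J_E(x^\circ)$;
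\item[(c)] $\sum_j\gamma_j(x^\circ,\Lambda)^2<\infty$ for every $\Lambda$.
\end{enumerate}

We now show that \As{sq} holds automatically for almost every right-hand side. Here and below, \emph{almost every $b\in\ran E$} refers to Lebesgue measure on the affine hull of the range of $E$. The range of a maximal monotone operator on $\R^n$ contains the relative interior of its convex hull \cite[Theorem~12.41]{RW}. Hence it has positive measure in this sense, and the statement is meaningful for degenerate operators too. We exclude the trivial case of a constant $E$.

\begin{thm}[Genericity of \As{sq}]\label{t.generic}
Under \As{lip}, the operator $E-b$ satisfies \As{sq} for almost every $b\in\ran E$.
\end{thm}

\begin{proof}
Let $V$ be the span of all differences $E(x)-E(y)$, so that the affine hull of the range is $E(0)+V$. For $w\in V^\perp$, $v\in\R^n$, and $s>0$, monotonicity gives
\[
0\le\langle E(x+w+sv)-E(x),w+sv\rangle=s\langle E(x+w+sv)-E(x),v\rangle .
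\]
Divide by $s$ and let $s\to0$. Since $v$ is arbitrary, $E(x+w)=E(x)$. Thus $E=E\circ P$.

Let $Z$ be the set of points $x$ at which $E$ is not differentiable, or $A_j(x)\not\to J_E(x)$, or $\sum_j\gamma_j(x,\Lambda)^2=\infty$ for some $\Lambda$. It is a null set by Rademacher's theorem, the Lebesgue differentiation theorem, and Proposition~\ref{p.square} in the appendix. It is invariant under translations in $V^\perp$, so $Z\cap V$ is null in $V$ by Fubini's theorem.

A Lipschitz map $V\to V$ sends null sets to null sets. By the area formula, it also sends the set of points with a singular derivative to a null set \cite{EG}. Apply these facts to the restriction of $E-E(0)$ to $V$. For almost every $b\in\ran E$, each point of the nonempty convex set $E^{-1}(b)\cap V$ then lies outside $Z$ and has a Jacobian that is injective on $V$. Such a point is isolated in this set, which is therefore a singleton $\{x^\circ\}$. Subtracting $b$ changes neither $A_j$ nor $\gamma_j$, so (a)--(c) follow.
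\end{proof}

\section{Convergence rate and complexity}\label{s.rate}

We first give a criterion for the acceptance of a trial point and reduce the cost to a count of cycles with small targets. We then prove the superlinear rates, and finally the lower bound.

\subsection{Auxiliary results}

\begin{lem}[Acceptance of a trial point]\label{l.step}
Assume \As{lip} and let $\kappa\ge1$. In \textup{(S3)}, let $x$ have level $j\ge\kappa$, and let $\hat x\in X^*$ satisfy $\|x-\hat x\|\le\kappa h_j$. Put
\begin{equation}\label{e.eta}
\eta:=\frac{2^{-t}L}{32\kappa},\qquad \delta:=\eta\kappa h_j=\frac{\rho_{j+t}}{32}.
\end{equation}
Suppose that some matrix $A$ satisfies
\begin{enumerate}
\item[\textup{(i)}] $\|B-A\|\le\eta$;
\item[\textup{(ii)}] $\|E(x)-A(x-\hat x)\|\le\delta$;
\item[\textup{(iii)}] $\|E(z)\|\le2\|A(z-\hat x)\|+\delta$ whenever $\|z-\hat x\|\le2\kappa h_j$.
\end{enumerate}
Then $p$ is admissible, $\|E(x+p)\|\le\rho_{j+t}/2$, and the trial point is accepted for every $\xi$ in the unit ball.
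\end{lem}

\begin{proof}
By (i) and (ii), $\|E(x)+B(\hat x-x)\|\le2\delta=\rho_{j+t}/16$. So $\hat x-x$ is feasible in \eqref{e.p}, and $\|p\|\le\kappa h_j\le jh_j$. Moreover,
\[
\|A(x+p-\hat x)\|\le\|A(x-\hat x)-E(x)\|+\|E(x)+Bp\|+\|(A-B)p\|\le4\delta .
\]
By (iii), $\|E(x+p)\|\le9\delta\le\rho_{j+t}/2$. The perturbation changes the residual by at most $Lh_{j+t}/2=\rho_{j+t}/2$.
\end{proof}

\begin{lem}[Counting evaluations]\label{l.count}
Assume \As{sol}, \As{lip}, and \As{eb}. Let $S(K,T)$ be the number of cycles that start at a level below $K$ and have a target below $T$. For each run of Algorithm~\ref{a.SC} there is a constant $C$ such that, for all integers $K\ge1$ and $T\ge2$,
\begin{equation}\label{e.count}
N_K\le\frac KT+C\Bigl(1+\frac K{T^2}+T\,S(K,T)\Bigr).
\end{equation}
\end{lem}

\begin{proof}
By Theorem~\ref{t.global}, \As{eb}, and \eqref{e.level},
\begin{equation}\label{e.late}
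d_\ell\le\kappa h_{j_\ell}\qquad\text{for all large }\ell .
\end{equation}
So $d_\ell/h_{j_\ell}$ is bounded. Apart from its accepted trial points, each cycle therefore makes a bounded number of evaluations.

Write $S=S(K,T)$, and consider the run until a level of at least $K$ is reached. The cycles with a target below $T$ accept at most $TS$ trial points. Every other accepted trial point raises the level by at least $T$, so there are at most $K/T+1$ of them.

It remains to count the cycles, leaving aside the last one. A successful cycle with target $t$ raises the level by at least $t^2$, so at most $S+K/T^2$ cycles succeed. A failed cycle with a target of at least $T$ lowers $t$ by one, so there are no more such failures than successes. The total number of cycles is thus at most $1+S+2(S+K/T^2)$.
\end{proof}

\subsection{Linear and superlinear convergence under an error bound}

\begin{thm}[Linear and superlinear convergence]\label{t.super}
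Assume \As{sol}, \As{lip}, and \As{eb}. Every run of Algorithm~\ref{a.SC} satisfies
\[
N(\eps)\le(48\kappa+5)\lg\eps^{-1}+O(1).
\]
If \As{diff} also holds, then $N(\eps)=o(\log\eps^{-1})$. As functions of the number of evaluations, $\|E(x_\ell)\|$ and $\|x_\ell-x^*\|$ tend to zero $R$-linearly in the first case and $R$-superlinearly in the second.
\end{thm}

\begin{proof}
The first bound follows from \eqref{e.cost} and \eqref{e.late}.

Assume \As{diff}. In (S2) of a late cycle, the points $x$ and $x+h_je_i$ are within $(\kappa+1)h_j$ of the solution $\hat x$ nearest to $x$, by \eqref{e.late}. All these points tend to $x^*$. Applying \As{diff} at $x+h_je_i$ and at $x$, and subtracting, shows that $B\to J$.

Fix $T\ge2$. For targets $t\le T$, the quantities $\eta$ and $\delta/h_j$ in \eqref{e.eta} are bounded away from zero. So in all sufficiently late cycles with $t\le T$, the hypotheses of Lemma~\ref{l.step} hold at every step of (S3), with $A=J$ and $\hat x$ the solution nearest to the current iterate. These cycles succeed. Hence the target eventually stays at or above $T$, and $S(K,T)$ is bounded in $K$. Lemma~\ref{l.count} gives $\limsup_KN_K/K\le1/T+C/T^2$. Since $T$ is arbitrary, $N_K=o(K)$.

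The last assertion follows from \eqref{e.level} and from $\|x_\ell-x^*\|=O(j_\ell2^{-j_\ell})$, which is a consequence of \eqref{e.dist} and \eqref{e.late}.
\end{proof}

\subsection{The rate for almost every right-hand side}

Assume \As{lip} and \As{sq}. Then $\dist(y,X^*)=\|Py-x^\circ\|$. The ratio $\|E(x^\circ+v)\|/\|v\|$ is continuous and positive on $V\setminus\{0\}$, and by (b) it is bounded away from zero near $v=0$. Hence there is a nonrandom $\kappa\ge1$ such that
\begin{equation}\label{e.EB}
\dist(y,X^*)\le\kappa\|E(y)\|/L\qquad\text{whenever }\dist(y,X^*)\le8D .
\end{equation}
In particular \As{eb} holds. By \eqref{e.dist}, the bound \eqref{e.EB} applies to all iterates, and also to the points from which they are obtained by perturbation.

Fix an integer $\Lambda\ge(\kappa+2)h_0$, and write $A_j:=A_j(x^\circ)$ and $\gamma_j:=\gamma_j(x^\circ,\Lambda)$. Let $q$ be as in \eqref{e.main}. We treat both realizations together; for \SCD{} all probabilities are $0$ or $1$.

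\begin{lem}[Probability of failure]\label{l.fail}
Under \As{lip} and \As{sq}, there are nonrandom constants $C$ and $j_*$ with the following property. Conditionally on the history before its start, a cycle with base level $j\ge j_*$ and target $t$ fails with probability at most
\[
C\,t^2\,2^{qt}\,\Gamma,\qquad\text{where }\Gamma:=\sum_{i=j}^{j+t^2}\gamma_i^2 .
\]
\end{lem}

\begin{proof}
Below, $C$ denotes nonrandom constants that do not depend on the levels or on $t$. The proof has three steps.

\medskip\noindent
\textbf{Step 1: Condition (iii) of Lemma~\ref{l.step}.}
Since $E=E\circ P$, we have $A_i=A_iP$. Let $\hat x\in X^*$, $\|z-\hat x\|\le2\kappa h_i$, and $v:=P(z-\hat x)$. Then $E(z)=E(x^\circ+v)$ and $A_i(z-\hat x)=A_iv$. By (b), both vectors equal $J_E(x^\circ)v+o(\|v\|)$ as $i\to\infty$, uniformly in $z$ and $\hat x$. Since $J_E(x^\circ)$ is injective on $V$, there is $j_*\ge\kappa$ such that $\|E(z)\|\le2\|A_i(z-\hat x)\|$ for all $i\ge j_*$.

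\medskip\noindent
\textbf{Step 2: The model error at a perturbed point.}
Let $R_i(y):=\|E(y)-A_i(y-x^\circ)\|$. This function is $2L$-Lipschitz and invariant under translations in $V^\perp$. It is unchanged if $x^\circ$ is replaced by another solution. We claim that
\begin{equation}\label{e.cheb}
\Prob\bigl(R_i(z+\tfrac12h_i\xi)>s\rho_i\bigr)\le Cs^{-q}\gamma_i^2
\end{equation}
for $0<s\le1$ and every fixed $z$ with $\dist(z,X^*)\le(\kappa+1)h_i$.

After a translation we may assume that $\|z-x^\circ\|\le(\kappa+1)h_i$. A change of variables in \eqref{e.gamma} gives
\begin{equation}\label{e.L2}
\int_{\|y-x^\circ\|\le(\kappa+2)h_i}R_i(y)^2\,dy\le2^{-i(n+2)}\gamma_i^2\le Ch_i^n\rho_i^2\gamma_i^2 .
\end{equation}
For \SCR{}, the perturbed point is uniform in a ball of radius $h_i/2$ inside the domain of integration. Chebyshev's inequality gives \eqref{e.cheb} with $q=2$. For \SCD{}, suppose that $R_i(z)>s\rho_i$. Then $R_i>s\rho_i/2$ on the ball of radius $sh_i/4$ around $z$, and \eqref{e.L2} gives $s^{n+2}\le C\gamma_i^2$. This is \eqref{e.cheb} with $q=n+2$.

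\medskip\noindent
\textbf{Step 3: A whole cycle.}
Let $\eta$ be given by \eqref{e.eta}. If $t\sqrt\Gamma>\eta/2$, then $Ct^24^t\Gamma\ge1$, and there is nothing to prove. Otherwise, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e.drift}
\|A_i-A_j\|\le\sum_{k=j}^{i-1}\gamma_k\le t\sqrt\Gamma\le\eta/2\qquad(j\le i\le j+t^2).
\end{equation}
Put $s:=\eta/(4L\sqrt n)\le1$, and call a point $y$ \emph{good at level $i$} if $R_i(y)\le s\rho_i$.

The iterate in (S2) has the form $x=z+\frac12h_j\xi$, where $z$ is determined before $\xi$ is drawn. By \eqref{e.EB}, $\dist(z,X^*)\le\kappa h_j$. Apply \eqref{e.cheb} to $z,z+h_je_1,\dots,z+h_je_n$. Except with probability $Cs^{-q}\gamma_j^2$, all $n+1$ points used in (S2) are good at level $j$. In that case each column of $B-A_j$ has norm at most $2sL$, so $\|B-A_j\|\le\eta/2$. By \eqref{e.drift}, $\|B-A_i\|\le\eta$ at all levels $i$ that occur in (S3).

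Suppose in addition that the current iterate $x$ in (S3) has level $i$ and is good at that level. Its nearest solution is within $\kappa h_i$ by \eqref{e.EB}, and $s\rho_i\le\eta\kappa h_i$. So Lemma~\ref{l.step} applies with $A=A_i$. The trial point is accepted for every $\xi$, and $\dist(x+p,X^*)\le\kappa h_{i+t}$ by \eqref{e.EB}. By \eqref{e.cheb}, the new iterate is good at level $i+t$ except with conditional probability $Cs^{-q}\gamma_{i+t}^2$.

The cycle can therefore fail only if one of these points is not good. Summing over the first level at which this happens bounds the probability of failure by $Cs^{-q}\Gamma\le C2^{qt}\Gamma$.
\end{proof}

\begin{thm}[Superlinear rate for almost every equation]\label{t.main}
Let $E$ be monotone and satisfy \As{lip}. For almost every $b\in\ran E$, and for every $x_0$ that is not already a solution, Algorithm~\ref{a.SC} applied to $E-b$ satisfies
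\[
N(\eps)\le(q+o(1))\frac{\log\eps^{-1}}{\log\log\eps^{-1}}\qquad(\eps\to0),
\]
with $q=2$ almost surely for \SCR{}, and with $q=n+2$ for \SCD{}. The current iterate $x$ after $N$ evaluations and the limit $x^*$ satisfy
\[
\|E(x)-b\|+\|x-x^*\|\le N^{-(1/q-o(1))N}.
\]
These conclusions hold for each $b$ for which $E-b$ satisfies \As{sq}.
\end{thm}

\begin{proof}
By Theorem~\ref{t.generic}, it suffices to prove the last sentence. We write $E$ for $E-b$, and increase $j_*$ so that $j/\lg^8j$ and $j/\lg^4j$ are increasing for $j\ge j_*$.

\medskip\noindent
\textbf{Step 1: Cycles with modest targets rarely fail.}
Call a failed cycle \emph{premature} if its base level $j$ and target $t$ satisfy $j\ge j_*$ and $2^{qt}\le j/\lg^8j$. These conditions imply $t\le\lg j$. At most one cycle has base level $j$. By Lemma~\ref{l.fail}, the probability $\pi_j$ that there is a premature cycle with base level $j$ therefore satisfies
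\[
\pi_j\le C\frac{j}{\lg^6j}\sum_{j\le i\le j+\lg^2j}\gamma_i^2 .
\]
A given large $i$ occurs in this sum for at most $1+\lg^2i$ values of $j$, all of which satisfy $j\ge i/2$. Hence
\[
\sum_{j\ge j_*}\frac{\lg^4j}{j}\,\pi_j\le C\sum_i\gamma_i^2<\infty .
\]
Almost surely, then, the sum of $\lg^4j/j$ over the base levels of all premature cycles is finite. Fix such a run. The number $M(K)$ of premature cycles with base level at most $K+n$ satisfies
\begin{equation}\label{e.M}
M(K)=O(K/\lg^4K).
\end{equation}

\medskip\noindent
\textbf{Step 2: Few cycles have a small target.}
For large $K$, put
\[
K_0:=\frac K{\lg^3K},\qquad
T:=\Bigl\lfloor\frac1q\lg\frac{K_0}{\lg^8K_0}\Bigr\rfloor=\frac{\lg K}{q}-O(\lg\lg K).
\]
At most $K_0$ cycles have a base level below $K_0$. Consider the consecutive cycles with base level in $[K_0,K+n]$. Among them, every failed cycle with $t\le T$ is premature. The quantity $\min\{t,T\}$ increases by one at each success with $t<T$. It decreases only at a failure with $t\le T$, and then by one. Hence these cycles include at most $T+M(K)$ successes with $t<T$, and at most $M(K)$ failures with $t<T$. By \eqref{e.M},
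\[
S(K,T)\le K_0+T+2M(K)=O(K/\lg^3K).
\]

\medskip\noindent
\textbf{Step 3: The evaluation count.}
Lemma~\ref{l.count} now gives
\begin{equation}\label{e.NK}
N_K\le\frac KT+O\Bigl(\frac K{\lg^2K}\Bigr)
=\frac{qK}{\lg K}\Bigl(1+O\Bigl(\frac{\lg\lg K}{\lg K}\Bigr)\Bigr).
\end{equation}
With $K=\lceil\lg(\rho_0/\eps)\rceil$, this is the first assertion. Inverting \eqref{e.NK} shows that the level $j$ after $N$ evaluations is at least $(1/q-o(1))N\lg N$. By \eqref{e.level}, \eqref{e.dist}, and \eqref{e.EB}, both the residual and the error are $O(j2^{-j})$. This gives the second assertion.
\end{proof}

If resolvents are available, even continuity of the operator is unnecessary. This covers nonsmooth and constrained convex--concave problems.

\begin{cor}[Monotone inclusions]
Let $\mathcal M$ be a maximal monotone operator on $\R^n$. For almost every $b\in\ran\mathcal M$, \SCR{} almost surely finds $x$ with $\dist(b,\mathcal M(x))\le\eps$ using at most $(2+o(1))\log\eps^{-1}/\log\log\eps^{-1}$ evaluations of $(I+\mathcal M)^{-1}$.
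\end{cor}

\begin{proof}
The Yosida approximation $E:=I-(I+\mathcal M)^{-1}$ is monotone and $1$-Lipschitz \cite{BC}. It has the same range as $\mathcal M$, and $E(y)\in\mathcal M(y-E(y))$. Apply Theorem~\ref{t.main}, and return $x=y-E(y)$ for the current iterate $y$.
\end{proof}

\subsection{A matching lower complexity bound}

We now consider arbitrary Jacobian-free methods. Such a method chooses each evaluation point as a measurable function of $b$, of a random seed, and of the values of $E$ seen so far. It may also depend on $\eps$, and its arithmetic work and memory are unrestricted. Let $N'(\eps)$ be the index of its first evaluation point $x$ with $\|E(x)-b\|\le\eps$, or $\infty$ if there is none. Evaluating the output costs only one more evaluation, so this convention loses no generality.

\begin{thm}[Optimality of the constant $2$]\label{t.lower}
For every $n\ge1$ and every Jacobian-free method, there is a $1$-Lipschitz, $\frac12$-strongly monotone operator $E$ on $\R^n$ such that, for almost every $b\in\R^n$, almost surely
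\begin{equation}\label{e.lower}
N'(\eps)\ge(2-o(1))\frac{\log\eps^{-1}}{\log\log\eps^{-1}}\qquad\text{for }\eps=2^{-K},\ K\to\infty .
\end{equation}
If the method uses $\eps$ only for stopping, \eqref{e.lower} holds as $\eps\to0$ without restriction. For each splitting $n=n_u+n_v$ with $n_u\ge1$, the operator $E$ is that of a strongly convex--strongly concave min--max problem.
\end{thm}

\begin{proof}
We draw $E$ at random, independently of the seed, and prove \eqref{e.lower} almost surely for almost every fixed $b$. Fubini's theorem then gives a single operator. The construction is a random subdivision in the spirit of \cite{DF,GNP}, damped so that the slopes stay bounded.

\medskip\noindent
\textbf{Step 1: The random operator.}
Let $a_j:=1/(\sqrt{j+4}\,\lg(j+4))$, so that $a_j\le\frac14$ and $\sum_ja_j^2<\infty$. To the dyadic intervals $I=[k2^{-j},(k+1)2^{-j})$, with $k\in\mathbb Z$ and $j\ge0$, attach independent variables $\zeta_I$ that are uniform on $[-1,1]$. Put $s_I:=\frac12$ if $|I|=1$. If $|I|=2^{-j}$, define for its left and right halves
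\[
s_{I^-}:=s_I+a_j\zeta_Is_I(1-s_I),\qquad s_{I^+}:=s_I-a_j\zeta_Is_I(1-s_I).
\]
For $|c|\le\frac14$, the map
\begin{equation}\label{e.map}
s\mapsto s+cs(1-s)
\end{equation}
sends $(0,1)$ into itself and has derivative at least $\frac12$ there. Thus all $s_I$ lie in $(0,1)$.

Since $s_{I^-}+s_{I^+}=2s_I$, there is a unique continuous function $G:\R\to\R$ with $G(0)=0$ whose increment over each $I$ is $(1+s_I)|I|$. Its difference quotients lie in $[1,2]$, so those of $g:=G^{-1}$ lie in $[\frac12,1]$. Writing subscripts for coordinates, define
\[
E(x):=(g(x_1),x_2,\dots,x_n).
\]
This operator is $1$-Lipschitz and $\frac12$-strongly monotone. It belongs to the min--max problem with
\[
\Phi(u,v)=\int_0^{u_1}g(\tau)\,d\tau+\frac12\sum_{i\ge2}u_i^2-\frac12\|v\|^2 .
\]

Fix $b$ and put $\beta:=b_1$. By Borel's normal number theorem and the Borel--Cantelli lemma, we may assume that $\beta$ is normal in base $2$ and that
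\begin{equation}\label{e.dioph}
\dist(\beta,2^{-j}\mathbb Z)\ge2^{-j}/j^2\qquad\text{for all large }j .
\end{equation}
Let $I_j$ be the dyadic interval of length $2^{-j}$ that contains $\beta$. Write $\zeta_j:=\zeta_{I_j}$, $s_j:=s_{I_j}$, and $\phi_j:=s_j(1-s_j)$.

We have $s_{j+1}=s_j(1+\theta_j)$, where the $\theta_j$ are martingale differences with $|\theta_j|\le a_j$. Hence $\sum_j\theta_j$ converges almost surely, and $\sum_j\theta_j^2<\infty$. So $s_j$ has a positive limit. The same argument applies to $1-s_j$, and therefore
\begin{equation}\label{e.phi}
\inf_j\phi_j>0\qquad\text{almost surely}.
\end{equation}

\medskip\noindent
\textbf{Step 2: One evaluation rarely gains many scales.}
Fix $K$ and run the method with $\eps=2^{-K}$. Let $\nu_j$ be the index of the first evaluation point whose first coordinate lies in $G(I_j)$, with $\nu_j=\infty$ if there is none. If $\nu_j<\infty$, call this coordinate $Y_j$. The sequence $\nu_j$ is nondecreasing.

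Let $\mathcal G_j$ be the $\sigma$-algebra generated by the seed and by all $\zeta_I$ other than $\zeta_j,\zeta_{j+1},\dots$. It determines $\phi_j$, the interval $G(I_j)$, and the function $g$ outside this interval. It therefore determines all answers before evaluation $\nu_j$. So $\nu_j$ and $Y_j$ are $\mathcal G_j$-measurable.

Fix an integer $w\ge2$. Call $j$ \emph{regular} if the binary digits of the fractional part of $\beta$ in positions $j+1,\dots,j+w$ are not all equal. Let $j$ be regular, and regard $G(\beta)$ as a function of $\zeta_j$, with all other variables fixed. We claim that its difference quotients are at least
\begin{equation}\label{e.slope}
2^{-j}4^{-w}a_j\phi_j .
\end{equation}

Suppose first that $\beta\in I_j^-$. The binary expansion of $\beta$ partitions $[\inf I_j,\beta)$ into dyadic intervals $I\subset I_j^-$, and
\[
G(\beta)=G(\inf I_j)+\sum_I(1+s_I)|I| .
\]
The first term does not depend on $\zeta_j$. Each $s_I$ arises from $s_{I_j^-}=s_j+a_j\phi_j\zeta_j$ through maps of the form \eqref{e.map}, so it increases with $\zeta_j$. By regularity, one of the intervals has length at least $2^{-j-w}$ and is reached through at most $w$ such maps. Its term alone gives \eqref{e.slope}. If $\beta\in I_j^+$, write $G(\beta)$ as $G(\sup I_j)$ minus the increments over a dyadic partition of $(\beta,\sup I_j)$. The corresponding $s_I$ decrease with $\zeta_j$, and the same bound follows.

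If $\nu_{j+m}=\nu_j<\infty$, then $Y_j$ and $G(\beta)$ both lie in $G(I_{j+m})$, so $|G(\beta)-Y_j|\le2^{1-j-m}$. Condition on everything except $\zeta_j$, which has density $\frac12$, and use \eqref{e.slope}. For regular $j$ this gives
\begin{equation}\label{e.jump}
\Prob\bigl(\nu_{j+m}=\nu_j<\infty\mid\mathcal G_j\bigr)\le\frac{2^{1-m}4^w}{a_j\phi_j}.
\end{equation}

\medskip\noindent
\textbf{Step 3: Counting evaluations.}
Take $m:=\lceil\frac12\lg K+2\lg\lg K\rceil$, so that $2^{-m}/a_K\to0$. For regular $j<K$, let
\[
F_j:=\{\phi_j\ge1/w\ \text{ and }\ \nu_{j+m}=\nu_j<\infty\}\in\mathcal G_{j+m}.
\]
By \eqref{e.jump}, $\Prob(F_j\mid\mathcal G_j)\le4^{-w}$ for all these $j$ once $K$ is large.

If at least $K/w$ of the events $F_j$ occur, then at least $K/(wm)$ of them have indices in one residue class modulo $m$. By successive conditioning, $k$ prescribed events from one class all occur with probability at most $4^{-wk}$. A class has at most $2^{K/m+1}$ subsets. Hence
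\[
\Prob(\text{at least }K/w\text{ of the }F_j\text{ occur})\le m\,2^{K/m+1}\,4^{-K/m}=2m\,2^{-K/m}.
\]
This is summable in $K$. Almost surely, for every $w$, fewer than $K/w$ of the events therefore occur once $K$ is large.

By normality, the nonregular indices have density $2^{1-w}$. By \eqref{e.phi}, the condition $\phi_j\ge1/w$ holds for all $j$ when $w$ is large. Letting $w\to\infty$, we conclude that almost surely
\begin{equation}\label{e.few}
\#\{j<K:\ \nu_{j+m}=\nu_j<\infty\}=o(K).
\end{equation}

Put $K':=K-\lceil3\lg K\rceil$. For large $K$, \eqref{e.dioph} shows that $|g(x_1)-\beta|\le2^{-K}$ forces $g(x_1)\in I_{K'}$. Thus $N'(2^{-K})\ge\nu_{K'}$. If $\nu_{K'}$ is finite, telescoping and \eqref{e.few} give
\[
m\,\nu_{K'}\ge\sum_{j=0}^{K'-m}(\nu_{j+m}-\nu_j)\ge(1-o(1))K .
\]
In either case $N'(2^{-K})\ge(2-o(1))K/\lg K$, which is \eqref{e.lower}. If $\eps$ is used only for stopping, then $N'$ is monotone in $\eps$, and the bound extends to all $\eps\to0$.
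\end{proof}

\begin{rem}[The exceptional set cannot be removed]\label{r.null}
The usual bisection argument applies to a prescribed right-hand side. Let $U_0=[-1,1]$, and let $U_{k+1}$ be the second or the fourth fifth of $U_k$, according to a fair coin. Give $g$ the values $-|U_k|/4$ and $|U_k|/4$ at the left and right endpoints of $U_k$. Interpolate linearly, use slope $1$ outside $U_0$, and set $g=0$ at the common point of the intervals. All slopes lie in $[\frac13,1]$.

Outside $U_k$, we have $|g|\ge|U_k|/4$, and $g$ depends only on the first $k$ coins. So the first evaluation point in $U_k$ misses $U_{k+1}$ with conditional probability at least $\frac12$. By the strong law for bounded martingale differences, a method that uses $\eps$ only for stopping almost surely needs at least $(\frac12-o(1))\log_5\eps^{-1}$ evaluations to solve $g(x)=0$. Hence ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{t.main}, and \As{diff} cannot be dropped from the superlinear part of Theorem~\ref{t.super}.
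\end{rem}

\section{Conclusion}

Monotonicity and Lipschitz continuity suffice for an explicit superlinear rate on almost every solvable equation $E(x)=b$. In this sense, the optimal number of residual evaluations is $(2+o(1))\log\eps^{-1}/\log\log\eps^{-1}$ in every dimension, and \SCR{} attains it. On every solvable instance, the same method converges and has last-iterate complexity $O(\eps^{-1})$. Under assumptions weaker than the Jacobian regularity used in \cite{KSB} for linear convergence, it converges superlinearly.

These results concern residual evaluations in exact arithmetic. Unlike the subspace methods of \cite{KSB}, Algorithm~\ref{a.SC} stores an $n\times n$ matrix. The $o(1)$ term depends on the instance and on the run, and our bound for it decays slowly, so we make no claim about performance at machine precision. For deterministic methods, we have determined the optimal order, but the constant only up to the interval $[2,n+2]$. It would also be interesting to attain the same rate with limited memory.

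\appendix

\section{Appendix: The square-function estimate}

The following is a form of a classical estimate for Marcinkiewicz integrals; see Stein \cite[Chapter~VIII]{Stein} and Dorronsoro \cite{Dorronsoro}. We include the standard Fourier proof for the version needed here. It does not use monotonicity.

\begin{prop}\label{p.square}
If $E:\R^n\to\R^n$ is Lipschitz continuous, then for almost every $x$ we have $\sum_{j\ge0}\gamma_j(x,\Lambda)^2<\infty$ for all integers $\Lambda\ge1$.
\end{prop}

\begin{proof}
Fix $\Lambda$ and $r>0$. For $\|x\|\le r$, the numbers $\gamma_j(x,\Lambda)$ depend only on the values of $E$ in the ball of radius $r+\Lambda+1$. After multiplying by a smooth cutoff, we may therefore assume that $E$ has compact support. The spectral norm is bounded by the Frobenius norm, so it suffices to treat one component $f$ of $E$. Then $f$ and $\nabla f$ belong to $L^2$. Let $v_j(x):=\int\nabla f(x-2^{-j}u)\varphi(u)\,du$.

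Put $\widehat\varphi(\omega):=\int e^{-\mathrm i\langle\omega,u\rangle}\varphi(u)\,du$. Then $|\widehat\varphi(\omega)-1|\le\|\omega\|$, and $\|\omega\|\,|\widehat\varphi(\omega)|$ is bounded. Write $\omega_j:=2^{-j}\omega$, and fix $u$ with $\|u\|\le\Lambda$. As functions of $x$,
\[
2^j\bigl(f(x+2^{-j}u)-f(x)\bigr)-\langle v_j(x),u\rangle
\qquad\text{and}\qquad v_{j+1}(x)-v_j(x)
\]
have the Fourier transforms
\[
2^j\bigl(e^{\mathrm i\langle\omega_j,u\rangle}-1-\mathrm i\langle\omega_j,u\rangle\widehat\varphi(\omega_j)\bigr)\widehat f(\omega)
\qquad\text{and}\qquad
\mathrm i\omega\bigl(\widehat\varphi(\omega_j/2)-\widehat\varphi(\omega_j)\bigr)\widehat f(\omega).
\]
Both are bounded in modulus by
\[
C\min\{\|\omega_j\|,\|\omega_j\|^{-1}\}\,\|\omega\|\,|\widehat f(\omega)|,
\]
where $C$ depends only on $\Lambda$ and $\varphi$. For $\omega\ne0$, summing two geometric series gives $\sum_j\min\{\|\omega_j\|,\|\omega_j\|^{-1}\}^2\le\frac83$. Plancherel's theorem, integration over $u$, and summation over the components now yield
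\[
\int\sum_{j\ge0}\gamma_j(x,\Lambda)^2\,dx\le C'\int\|J_E(x)\|_F^2\,dx<\infty .
\]
So the series for the original operator converges at almost every $x$ with $\|x\|\le r$. Taking all integers $r$ and $\Lambda$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes.
{\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed., Springer (2017).

\bibitem{Dorronsoro}
J.~R. Dorronsoro.
A characterization of potential spaces.
{\em Proc. Amer. Math. Soc.} {\bf 95} (1985), 21--31.

\bibitem{DIL}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
Generic minimizing behavior in semialgebraic optimization.
{\em SIAM J. Optim.} {\bf 26} (2016), 513--534.

\bibitem{DF}
L.~E. Dubins and D.~A. Freedman.
Random distribution functions.
In {\em Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol.~II, Part~1, pp. 183--214 (1967).

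\bibitem{EG}
L.~C. Evans and R.~F. Gariepy.
{\em Measure Theory and Fine Properties of Functions}. CRC Press (1992).

\bibitem{GNP}
S.~Graf, E.~Novak, and A.~Papageorgiou.
Bisection is not optimal on the average.
{\em Numer. Math.} {\bf 55} (1989), 481--491.

\bibitem{HKS}
Z.~Huang, L.~Khachiyan, and K.~Sikorski.
Approximating fixed points of weakly contracting mappings.
{\em J. Complexity} {\bf 15} (1999), 200--213.

\bibitem{JM}
R.~Jiang and A.~Mokhtari.
Online learning guided quasi-Newton methods with global non-asymptotic convergence.
arXiv:2410.02626 (2024).

\bibitem{KSB}
M.~Kimiaei, S.~Shabani, and M.~Breu\ss.
Subspace methods for min-max problems.
arXiv:2609.17375 (2026).

\bibitem{Kummer}
B.~Kummer.
Newton's method for non-differentiable functions.
In {\em Advances in Mathematical Optimization}, pp. 114--125. Akademie-Verlag (1988).

\bibitem{LK}
S.~Lee and D.~Kim.
Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems.
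{\em Advances in Neural Information Processing Systems} {\bf 34} (2021). arXiv:2106.02326.

\bibitem{LYZ}
D.~Lin, H.~Ye, and Z.~Zhang.
Explicit superlinear convergence rates of Broyden's methods in nonlinear equations.
arXiv:2109.01974 (2021).

\bibitem{Mignot}
F.~Mignot.
Contr\^ole dans les in\'equations variationelles elliptiques.
{\em J. Funct. Anal.} {\bf 22} (1976), 130--185.

\bibitem{NOR}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
{\em Math. Oper. Res.} {\bf 35} (2010), 52--78.

\bibitem{NRW}
E.~Novak, K.~Ritter, and H.~Wo\'zniakowski.
Average-case optimality of a hybrid secant-bisection method.
{\em Math. Comp.} {\bf 64} (1995), 1517--1539.

\bibitem{AllDim}
Optimal oracle complexity across all dimensions with quadratic work per iteration.
Preprint, arXiv:2612.37288 (2026).

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt.
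{\em Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press (1970).

\bibitem{PQS}
F.~A. Potra, L.~Qi, and D.~Sun.
Secant methods for semismooth equations.
{\em Numer. Math.} {\bf 80} (1998), 305--324.

\bibitem{QS}
L.~Qi and J.~Sun.
A nonsmooth version of Newton's method.
{\em Math. Program.} {\bf 58} (1993), 353--367.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
{\em Variational Analysis}. Springer (1998).

\bibitem{RN}
A.~Rodomanov and Yu.~Nesterov.
Rates of superlinear convergence for classical quasi-Newton methods.
{\em Math. Program.} {\bf 194} (2022), 159--190.

\bibitem{Sham}
V.~E. Shamanskii.
A modification of Newton's method.
{\em Ukrainian Math. J.} {\bf 19} (1967), 118--122.

\bibitem{SS}
M.~V. Solodov and B.~F. Svaiter.
A globally convergent inexact Newton method for systems of monotone equations.
In {\em Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, pp. 355--369. Springer (1998).

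\bibitem{Stein}
E.~M. Stein.
{\em Singular Integrals and Differentiability Properties of Functions}. Princeton University Press (1970).

\bibitem{Tseng}
P.~Tseng.
On linear convergence of iterative methods for the variational inequality problem.
{\em J. Comput. Appl. Math.} {\bf 60} (1995), 237--252.

\bibitem{YF}
N.~Yamashita and M.~Fukushima.
On the rate of convergence of the Levenberg--Marquardt method.
{\em Computing Suppl.} {\bf 15} (2001), 239--249.

\bibitem{YCGL}
T.~Yoon, S.~Choudhury, E.~Greenberg, and N.~Loizou.
Polyak-type extragradient methods for monotone root-finding problems.
arXiv:2609.26581 (2026).

\bibitem{YR}
T.~Yoon and E.~K. Ryu.
Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm.
In {\em International Conference on Machine Learning}, pp. 12098--12109. PMLR (2021).

\bibitem{ZT}
G.~Zhou and K.~C. Toh.
Superlinear convergence of a Newton-type algorithm for monotone equations.
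{\em J. Optim. Theory Appl.} {\bf 125} (2005), 205--221.

\end{thebibliography}

\end{document}
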